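# Slow Subgoal Representations with Dependent Features: Optimal Exploration up to a Sharp Subgoal Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-conditioned Hierarchical Reinforcement Learning (HRL), the subgoal representation decides which directions of the state space are steered during exploration. Li et al. (2021) proved that, for independent uniform features, the $k$ slowest coordinates are the best $k$ coordinates to steer, as measured by one Kullback–Leibler (KL) divergence. We remove the independence assumption and compare against all linear representations, in all $f$-divergences at once. Suppose that subgoals are drawn within radius $r_g$ every $c$ steps. For every centered, bounded step distribution with a bounded density, the $k$ slowest directions are optimal up to a factor $1+o(1)$ in exploration time, provided $c\to\infty$ and $r_g=o(c^{1-1/(2m)})$. Here $m\ge2$ is the number of moments of the whitened step that are rotation invariant. The threshold is sharp for every non-elliptical distribution, after a linear change of features. Beyond it, a single subgoal dimension can beat the slow features by a factor of order $c$. For independent features and coordinate selections, we prove exact optimality at every radius and in every $f$-divergence, which contains the original theorem.

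## 1 Introduction

Tasks with long horizons and sparse rewards force an agent to explore before it receives any useful signal. Goal-conditioned HRL addresses this with two policies: one proposes subgoals, and the other pursues them (Dayan & Hinton, 1993; Nachum et al., 2019). Subgoals usually live in a space of low dimension, so only part of the state is steered. Which part should it be?

Li et al. (2021) proposed the slowly changing part. Their Theorem 1 models exploration as a random walk and shows that the $k$ slowest features minimize a KL divergence from a sufficiently wide Gaussian target. It assumes independent features, and it compares only subsets of the given coordinates. However, the features of a physical system are usually dependent, and a learned representation mixes them. The theorem therefore leaves open whether the minimizer of a slowness objective is the best representation, even among linear maps.

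In this paper, we answer that question when subgoals last many steps.

1. With arbitrarily dependent features, the slowest directions are asymptotically optimal among all linear representations, for all $f$-divergences (Theorem 1). This always holds for $r_g=o(c^{3/4})$. It holds for $r_g=o(c^{5/6})$ if the steps are symmetric, and for $r_g=o(c)$ if they are elliptical.
2. We determine the exact threshold for every non-elliptical step distribution, up to a linear change of features (Theorem 2). An example shows that our bound on the loss beyond the threshold has the right order (Proposition 1).
3. In a setting that includes that of Li et al. (2021), optimality is exact in all $f$-divergences, under an explicit condition on the width of the target (Theorem 3).

## 2 Preliminaries

The state space is $\mathbb R^I$, and $\mathrm{Id}$ is the identity matrix. For a positive definite matrix $M$, let $\lambda_1(M)\le\dots\le\lambda_I(M)$ be its eigenvalues. We write $\preceq$ for the semidefinite order, and

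$$M\trianglelefteq M'\quad\text{if}\quad \prod_{i\le j}\lambda_i(M)\le\prod_{i\le j}\lambda_i(M')\ \text{ for all } j=1,\dots,I.$$

For covariance matrices, this says that $M'$ covers at least as much volume as $M$ in its $j$ worst directions, for every $j$.

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the $f$-divergence between positive densities is $D_f(p\|q)=\int q\,f(p/q)$. Examples are both KL divergences, total variation and the squared Hellinger distance.

## 3 Method

We first describe the hierarchical agent and then the representation whose optimality we study.

### 3.1 Framework

An action is a displacement, so that $s_{t+1}=s_t+a_t$ and $s_0=0$. The random policy draws actions independently from a step distribution $\mu$, whose support is the action space. A *representation* is a $k\times I$ matrix $\phi$ with orthonormal rows, where $1\le k<I$. Coordinate selections are special cases.

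Time is divided into rounds of $c$ steps. At the start of a round, in state $s$, the high-level policy sets the subgoal $\phi s+G$, with a fresh random offset $G$. The low-level policy moves to the reachable latent point nearest to the subgoal. Many trajectories do so, and we take the low-level policy to be the random policy conditioned on ending at that latent point.

We need this conditional law in two cases.

- If $c\ge2$ and $\mu$ has a bounded density of bounded support, the sum of $c$ steps has a continuous density. The conditional law of the displacement is its normalized restriction to $\{x:\phi x=G\}$. Lemma 2 shows that the normalizing constant is positive for the radii we consider.
- If the features are independent and $\phi$ selects coordinates, the unselected features move as under the random policy. This is the rule used in the proof of Li et al. (2021).

### 3.2 Slow Subgoal Representations

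Let $\mu$ have mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\le\dots\le\lambda_I$ and orthonormal eigenvectors $e_1,\dots,e_I$. Under the random policy, the slowness objective is

$$\mathbb E\,|\phi s_{t+1}-\phi s_t|^2=\operatorname{tr}(\phi\Sigma\phi^T).$$

It is minimized by the matrix $\phi_{slow}$ with rows $e_1,\dots,e_k$.

Orthonormality only fixes the units of the latent space. Any matrix of rank $k$ has the form $N\phi$, with $N$ invertible. For reachable subgoals, it acts as $\phi$ does with offsets $N^{-1}G$.

## 4 Efficient Exploration with Dependent Features

This section gives the measure of exploration and the assumptions, followed by the theorems and their implications.

### 4.1 Definitions and Assumptions

**Definition 1 (Random Walk).** Let $X_\phi$ be the displacement in one round, and let $\Sigma_\phi=\operatorname{Cov}(X_\phi)$. The state after $n$ rounds is a sum of $n$ independent copies of $X_\phi$. The *explored distribution* is its centered central limit approximation $q_\phi^n=\mathcal N(0,n\Sigma_\phi)$, which we define for all real $n>0$.

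Li et al. (2021) use the same Gaussian approximation. Centering has no effect when $\mu$ and $G$ are symmetric, as they are in that work. We abbreviate the subscript $\phi_{slow}$ to $slow$.

**Definition 2 (Measure of Exploration).** The target is $p_r=\mathcal N(0,r^2\mathrm{Id})$, and exploration is measured by $D_f(p_r\|q^n_\phi)$. The *wide-target cost* is $J(\phi)=\operatorname{tr}\Sigma_\phi^{-1}$.

The Gaussian KL formula gives $D_{\rm KL}(p_r\|q_\phi^n)\sim r^2J(\phi)/(2n)$ as $r\to\infty$, with or without centering. Thus $J$ is the leading term of the measure of Li et al. (2021).

We make the following assumptions.

(a) The step distribution $\mu$ has mean zero, bounded support and a bounded density.

(b) The offset is $G=r_g\xi$, where $\xi\in[-1,1]^k$ has mean zero and a nonsingular covariance.

Neither assumption involves independence or symmetry.

**Definition 3 (Isotropy Order).** Let $Z=\Sigma^{-1/2}a$ with $a\sim\mu$. The *isotropy order* $m$ is the largest integer such that, for each $j\le m$, the moment $\mathbb E(u\cdot Z)^j$ is the same for all unit vectors $u$. If this holds for all $j$, then $m=\infty$.

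We always have $m\ge2$, and $m\ge3$ if $\mu$ is symmetric. Since $Z$ is bounded, $m=\infty$ exactly when $Z$ is rotation invariant, that is, when $\mu$ is elliptical. Invertible linear changes of features preserve $m$.

### 4.2 Optimality and Implications

**Theorem 1.** *Under (a) and (b), there is a constant $C$, depending only on $\mu$ and the law of $\xi$, with the following property. Let $c\ge C$ and $0<r_g\le c/C$, and put*

$$\eta=1+C\left(\frac1{\sqrt c}+\frac{r_g}{c}+\frac{r_g^{2m}}{c^{2m-1}}\right),$$

*omitting the last term if $m=\infty$. Then every $k$-dimensional representation $\phi$ satisfies $\Sigma_\phi\trianglelefteq\eta\,\Sigma_{slow}$. For every $f$-divergence, every $n>0$ and every $r^2\ge\eta n\|\Sigma_{slow}\|$,*

$$D_f\big(p_r\,\|\,q_{slow}^{\eta n}\big)\le D_f\big(p_r\,\|\,q_\phi^{n}\big).\tag{1}$$

*Moreover, with $d(\phi)^2=\sum_{j>k}|\phi e_j|^2$,*

$$J(\phi_{slow})+\frac1c\left(\frac1{\lambda_k}-\frac1{\lambda_{k+1}}\right)d(\phi)^2\le\eta\,J(\phi).\tag{2}$$

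If $c\to\infty$ and $r_g=o(c^{1-1/(2m)})$, then $\eta\to1$. Whatever any linear representation achieves in $n$ rounds, the slow one then achieves in $(1+o(1))n$ rounds.

The quantity $d(\phi)$ measures the distance between the row space of $\phi$ and the slow subspace. If also $r_g\ge\sqrt c$, then $J(\phi_{slow})=O(1/c)$ by Lemma 3 and Eq. 11 below. When $\lambda_k<\lambda_{k+1}$, Eq. 2 therefore forces every asymptotically optimal subgoal space to converge to the slow subspace.

*Proof sketch.* Conditioning the random policy on a subgoal acts like an exponential tilt of its steps. In whitened coordinates, the unsteered directions keep a variance close to $c$. They also acquire a mean of order at most $c(r_g/c)^m$, which depends on the subgoal. While this mean is small compared with $\sqrt c$, the covariance has a closed form. A block triangular factorization and eigenvalue interlacing show that this form is largest, in the order $\trianglelefteq$, at $\phi_{slow}$. A log-concavity argument converts that order into Eq. 1. Appendix A gives the full proofs of all our results.

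The condition on the radius cannot be relaxed, even to a small multiple of the threshold.

**Theorem 2.** *Let $\mu$ satisfy (a), with $m<\infty$. Let $1\le k<I$ and $\tau>0$. There are an invertible linear image of $\mu$ with distinct covariance eigenvalues, a vector $\xi$ uniform on a centered box, and a $k$-dimensional representation $\phi$, such that*

$$\lim_{c\to\infty}\frac{J(\phi_{slow})}{J(\phi)}>1\qquad\text{for } r_g=\tau\,c^{1-1/(2m)}.$$

*For $k=1$, one can take $\xi$ uniform on $[-1,1]$.*

Together, the two theorems characterize the elliptical distributions. Among the distributions satisfying (a), they are the only ones for which slow features are asymptotically optimal for all linear changes of features, all offset laws and all $r_g=o(c)$.

For coordinate selections of independent features, neither the factor $\eta$ nor a limit on the radius is needed.

**Theorem 3.** *Let the coordinates of a step be $r_iU_i$, where $0<r_1\le\dots\le r_I$. Suppose the $U_i$ are independent and symmetric, with support $[-1,1]$ and a common variance $\sigma^2\le c/3$. Let $\xi$ be uniform on $[-1,1]^k$, and let $\phi_{slow}$ select the first $k$ coordinates. For every $r_g>0$, every selection $\phi$ of $k$ coordinates, every $f$-divergence and every $n>0$,*

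$$D_f(p_r\|q_{slow}^n)\le D_f(p_r\|q_\phi^n)\qquad\text{whenever } r^2\ge n\|\Sigma_{slow}\|.$$

*For $D_{\rm KL}$, the inequality is strict if $r_k<r_{k+1}$ and $\phi$ selects a different set.*

Take $U_i$ uniform and treat a round as one step, so that $c=1$ and $\sigma^2=1/3$. With the KL divergence, this gives Theorem 1 of Li et al. (2021).

## 5 Related Work

The closest result is the theorem of Li et al. (2021). The random walk model and the Gaussian target come from that paper, as does the pairwise exchange of features that we use for Theorem 3. Later work stabilizes the learned subgoal space (Li et al., 2022) or makes it probabilistic (Wang et al., 2024). We know of no earlier extension of the optimality theorem to dependent features or to general linear maps.

Slowness as a learning principle underlies Slow Feature Analysis (Wiskott & Sejnowski, 2002). Jinnai et al. (2019) use a Laplacian eigenvector to reduce an upper bound on cover time. Hauri et al. (2026) use interlacing to show that a slowness loss with a log-determinant penalty recovers scaled Laplacian features. Their result identifies the minimizer of a loss, while ours concerns the exploration that a representation induces. Nachum et al. (2019) instead bound the return lost through a representation.

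Our tools are classical. Lemma 2 is a uniform form of the tilted approximations to conditional laws in Barndorff-Nielsen & Cox (1979), and we prove it with the Fourier formula of Bartlett (1938). The monotonicity step of Lemma 1 goes back to Ali & Silvey (1966). Its other step applies Prékopa's theorem in logarithmic coordinates, a device used by Cordero-Erausquin et al. (2004).

## 6 Examples

### 6.1 Didactic Example: Correlated Features

Let $I=2$ and $k=1$, and let the two features have unit variance and correlation $1-\delta$, with $0<\delta<1$. Neither coordinate is slow, but their difference is. For $\sqrt c\ll r_g\ll c^{3/4}$, Lemma 3 and Eq. 11 give

$$cJ(\phi)\to\operatorname{tr}\Sigma^{-1}-(\phi\Sigma\phi^T)^{-1}.$$

The limit is $1/(2-\delta)$ for $\phi_{slow}$, and $1/(2-\delta)+1/\delta-1$ for either coordinate. Restricting to coordinates therefore loses a factor of about $2/\delta$ for small $\delta$.

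### 6.2 Distant Subgoals

Beyond the threshold, slow features can lose badly even when the features are independent and uniform. Such steps have $m=3$.

**Proposition 1.** *Let $\mu$ be uniform on $\prod_i[-r_i,r_i]$ with $0<r_1<\dots<r_I$, and let offsets be uniform on a centered cube of half-width $r_g$. There are a one-dimensional representation $\phi$ and a constant $C$ such that, for $c\ge C$ and $0<r_g\le c/C$, the slow representation of any dimension $k<I$ satisfies*

$$\frac{J(\phi_{slow})}{J(\phi)}\ge\frac cC\left(\frac{r_g}{c}\right)^{4I-2}.$$

For $I=2$, the right side is $r_g^6/(Cc^5)$, which matches the last term of $\eta$. For any $I$, taking $r_g=c/C$ makes one subgoal dimension better than the $I-1$ slowest features by a factor of order $c$. The reason is that the mean displacement traces a curve as the subgoal varies, and this curve spans the whole state space.

## 7 Conclusion

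Slow features are an asymptotically optimal linear subgoal space without any independence assumption, and for all $f$-divergences simultaneously. The range of subgoal radii for which this is guaranteed is set exactly by the first moment of the whitened step that is not rotation invariant. Like the original analysis, ours uses state-independent dynamics and the Gaussian approximation of the walk. Nonlinear representations, whose rounds need not be identically distributed, remain open.

## A Proofs

The constants $C$, and those in $O(\cdot)$, may change from line to line. They depend only on $\mu$ and the law of $\xi$, and never on $c$, $r_g$ or the representation.

### A.1 From Covariances to Divergences

**Lemma 1.** *If $M\trianglelefteq M'$ and $\|M'\|\le r^2$, then every $f$-divergence satisfies*

$$D_f(p_r\|\mathcal N(0,M'))\le D_f(p_r\|\mathcal N(0,M)).$$

*For $D_{\rm KL}$, the inequality is strict if $\det M<\det M'$.*

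*Proof.* By scaling, take $r=1$ and write $p=p_1$. Put $q_u=\mathcal N(0,\operatorname{diag}(e^{2u_i}))$. Since $p$ is rotation invariant, the two Gaussians may be replaced by $q_x$ and $q_y$. Here $x$ and $y$ have increasing coordinates, $y\le0$, and $\sum_{i\le j}x_i\le\sum_{i\le j}y_i$ for every $j$.

Choose $h$ such that the vector $z_i=\min(y_i,h)$ has the same sum as $x$. Let $j_0$ be the number of indices with $y_i\le h$. The partial sums $\sum_{i\le j}(z_i-x_i)$ are nonnegative for $j\le j_0$. On $j_0\le j\le I$ they form a concave sequence ending at zero, so they are nonnegative there too. Thus $x$ majorizes $z$. Equivalently, $z$ is a convex combination of permutations of $x$ (Marshall et al., 2011).

First, we compare $x$ with $z$. For $t>0$, let $\Omega_t(u)=\int\min(p,tq_u)$. Substituting $v_i=\log|s_i|$ gives

$$\Omega_t(u)=\int_{\mathbb R^I}\min\Big(\prod_i\omega(v_i),\ t\prod_i\omega(v_i-u_i)\Big)dv,\qquad\omega(v)=\sqrt{2/\pi}\;e^{v-e^{2v}/2}.$$

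The integrand is jointly log-concave in $(v,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Omega_t$ is log-concave. It is also invariant under permutations. Hence $\Omega_t(z)\ge\Omega_t(x)$.

Let $f''$ be the second derivative of $f$ as a nonnegative measure. Then

$$f(a)=f'_+(1)(a-1)+\int_{(0,1]}(t-a)_+\,f''(dt)+\int_{(1,\infty)}(a-t)_+\,f''(dt).$$

By Tonelli's theorem, $D_f(p\|q_u)=\int(\min(1,t)-\Omega_t(u))\,f''(dt)$. Therefore $D_f(p\|q_z)\le D_f(p\|q_x)$.

Next, we compare $z$ with $y$. Since $z\le y\le0$, there are $\alpha_i\in[0,1]$ with $1-e^{2y_i}=\alpha_i^2(1-e^{2z_i})$. Consider the channel $s_i\mapsto\alpha_is_i+\sqrt{1-\alpha_i^2}\,N_i$, with independent standard normal $N_i$. It preserves $p$ and maps $q_z$ to $q_y$. Data processing gives $D_f(p\|q_y)\le D_f(p\|q_z)$.

Finally, $D_{\rm KL}(p\|q_u)=\sum_i\big(u_i+(e^{-2u_i}-1)/2\big)$ is strictly decreasing in each $u_i\le0$. If the determinants differ, then $z\ne y$, and the inequality is strict. ∎

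### A.2 Conditioning on a Subgoal

Let $T$ be the sum of $c$ independent copies of $Z$, and let $\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot Z}$. Let $W$ be a $k$-dimensional subspace, with orthogonal projection $P$, and put $Q=\mathrm{Id}-P$.

**Lemma 2.** *Let $c\ge C$, and let $y\in W$ satisfy $|y|\le c/C$. There is a unique $\theta\in W$ with $P\nabla\Lambda(\theta)=y/c$, and $\theta=y/c+O(|y/c|^2)$. The density of $PT$ is positive at $y$. With $b(y)=cQ\nabla\Lambda(\theta)$ and $\epsilon_y=c^{-1/2}+|y|/c$,*

$$\big|\mathbb E[QT\mid PT=y]-b(y)\big|\le C\epsilon_y\sqrt c,\qquad\big\|\operatorname{Cov}(QT\mid PT=y)-cQ\big\|\le C\epsilon_yc.$$

*The constants do not depend on $W$.*

*Proof.* We have $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(\theta)=\mathrm{Id}+O(|\theta|)$. For small $|y|/c$, the map $\theta\mapsto\theta-P\nabla\Lambda(\theta)+y/c$ is therefore a $\frac12$-contraction of the ball of radius $2|y|/c$ in $W$. Its fixed point has the stated expansion. Uniqueness follows from the strict convexity of $\Lambda$.

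*Tilting.* Replace the density $\varrho_0$ of each step by $\varrho_\theta(z)=e^{\theta\cdot z-\Lambda(\theta)}\varrho_0(z)$. This multiplies the density of $T$ by a factor that is constant on $\{Px=y\}$, so the conditional law is unchanged. Put

$$U=(T-c\nabla\Lambda(\theta))/\sqrt c.$$

The condition becomes $PU=0$, and $QT=b(y)+\sqrt c\,QU$.

Let $\chi_\theta$ be the characteristic function of a centered tilted step. Then $U$ has characteristic function $\Psi(t)=\chi_\theta(t/\sqrt c)^c$. Put $\gamma(t)=e^{-|t|^2/2}$. We claim that, for every unit vector $w$ and $l\in\{0,1,2\}$,

$$\int_W|\partial_w^l(\Psi-\gamma)(t)|\,dt\le C\epsilon_y.\tag{3}$$

*Small frequencies.* Since $Z$ is bounded, there is $s_0>0$ such that $K=\log\chi_\theta$ is defined on $|s|\le s_0$, with third derivatives bounded uniformly in $\theta$. On $|t|\le s_0\sqrt c$, write $\Psi=\gamma e^{\Delta}$, where $\Delta(t)=cK(t/\sqrt c)+|t|^2/2$. Both $\Delta$ and its gradient vanish at zero, and $\nabla^2K(0)=-\nabla^2\Lambda(\theta)$. Hence

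$$|\partial_w^l\Delta(t)|\le C\big(|\theta|+|t|/\sqrt c\big)|t|^{2-l},\qquad l=0,1,2.$$

After decreasing $s_0$ and the bound on $|y|/c$, we have $|\Delta(t)|\le|t|^2/4$. The product rule, applied to $\gamma(e^\Delta-1)$, now gives

$$|\partial_w^l(\Psi-\gamma)(t)|\le C\epsilon_y(1+|t|)^5e^{-|t|^2/4}.$$

This region contributes $O(\epsilon_y)$ to Eq. 3.

*Large frequencies.* For small $\theta$ we have $\varrho_0/2\le\varrho_\theta\le2\varrho_0$. The lower bound gives $|\chi_\theta|\le(1+|\chi_0|)/2$. Since $Z$ has a density, $|\chi_0|<1$ away from zero, and $\chi_0$ vanishes at infinity. Thus $|\chi_\theta(s)|\le\nu<1$ for $|s|\ge s_0$, uniformly in small $\theta$.

The upper bound and the bounded support show that the tilted density of $PZ$ is bounded, uniformly in $W$. By Plancherel's theorem, $\int_W|\chi_\theta|^2\le C$. Also $|\partial_w^l\Psi(t)|\le Cc\,|\chi_\theta(t/\sqrt c)|^{c-2}$. Hence

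$$\int_{t\in W,\ |t|\ge s_0\sqrt c}|\partial_w^l\Psi(t)|\,dt\le Cc^{1+k/2}\nu^{c-4}.$$

The corresponding integral for $\gamma$ is also exponentially small. This proves Eq. 3.

*Inversion.* Let $\varrho_U$ be the density of $U$, which is continuous and compactly supported. For a unit vector $w\in W^\perp$, put

$$F_l(x)=\int_{W^\perp}(w\cdot v)^l\varrho_U(x+v)\,dv,\qquad x\in W.$$

The Fourier transform of $F_l$ is the restriction of $(-i\partial_w)^l\Psi$ to $W$. On $W$, the functions $(-i\partial_w)^l\gamma$ equal $\gamma,0,\gamma$ for $l=0,1,2$. By Fourier inversion and Eq. 3, the numbers $(2\pi)^{k/2}F_l(0)$ are within $O(\epsilon_y)$ of $1,0,1$, respectively.

In particular, $F_0(0)>0$. Given $PU=0$, the variable $w\cdot U$ has mean $F_1(0)/F_0(0)=O(\epsilon_y)$ and second moment $F_2(0)/F_0(0)=1+O(\epsilon_y)$. This holds for all unit $w\in W^\perp$, which proves the lemma. ∎

We also need the size of $b$. The Taylor term of $\Lambda$ of degree $j$ is $1/j!$ times the $j$th cumulant of $\theta\cdot Z$. The first $j$ cumulants and the first $j$ moments determine each other. So the terms of degree at most $m$ depend only on $|\theta|$, while the term $H$ of degree $m+1$ is not constant on the unit sphere.

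The gradient of a radial term at $\theta\in W$ lies in $W$, and is annihilated by $Q$. Consequently,

$$b(y)=c\,Q\nabla H(y/c)+O\big(c\,|y/c|^{m+1}\big).\tag{4}$$

If $m=\infty$, then $\Lambda$ is radial and $b=0$.

### A.3 The Covariance of One Round

Fix $\phi$, and put

$$\Gamma=\operatorname{Cov}(G),\qquad A=\phi\Sigma\phi^T,\qquad\epsilon=c^{-1/2}+r_g/c,\qquad\beta=r_g^{2m}/c^{2m-1},$$

with $\beta=0$ if $m=\infty$. Let $W$ be the range of $\Sigma^{1/2}\phi^T$, so that $P=\Sigma^{1/2}\phi^TA^{-1}\phi\Sigma^{1/2}$. The displacement $\Sigma^{1/2}T$ reaches the subgoal exactly when

$$PT=y:=\Sigma^{1/2}\phi^TA^{-1}G.$$

Note that $|y|^2=G^TA^{-1}G\le kr_g^2/\lambda_1$, so Lemma 2 applies when $c\ge C$ and $r_g\le c/C$. Writing $^+$ for the pseudoinverse, direct multiplication shows that

$$\operatorname{Cov}(y)^+=\Sigma^{1/2}\phi^T\Gamma^{-1}\phi\Sigma^{1/2}.\tag{5}$$

Let $R$ be the covariance of the residual of $b(y)$ after its least-squares affine regression on $y$. Define

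$$\widehat\Sigma_\phi=\Sigma^{1/2}\big(\operatorname{Cov}(y)+cQ+R\big)\Sigma^{1/2}.$$

The matrix $\operatorname{Cov}(y)$ acts on $W$, and $cQ+R$ acts on $W^\perp$. Thus Eq. 5 gives

$$\widehat\Sigma_\phi^{-1}=\phi^T\Gamma^{-1}\phi+\Sigma^{-1/2}(cQ+R)^+\Sigma^{-1/2}.\tag{6}$$

**Lemma 3.** *Let $c\ge C$ and $0<r_g\le c/C$, and put $M=\operatorname{Cov}(y+b(y))+cQ$. Then $0\preceq R\preceq Cc\beta\,Q$, and*

$$(1-C\epsilon)M\preceq\Sigma^{-1/2}\Sigma_\phi\Sigma^{-1/2}\preceq(1+C\epsilon)M,\tag{7}$$

$$(1+C\epsilon)^{-1}\le\lambda_j(\Sigma_\phi)/\lambda_j(\widehat\Sigma_\phi)\le1+C\epsilon\qquad\text{for all } j.\tag{8}$$

*Proof.* We take the constant in the hypotheses large enough that all the relative errors $C\epsilon$ below are at most $1/2$. By Lemma 2 and the law of total covariance,

$$\Sigma^{-1/2}\Sigma_\phi\Sigma^{-1/2}=\operatorname{Cov}\big(y+b(y)+h(y)\big)+cQ+E.$$

Here $h(y)\in W^\perp$ and $|h(y)|\le C\epsilon\sqrt c$, while $E=QEQ$ and $\|E\|\le C\epsilon c$.

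For any vector $u$, we have $c|Qu|^2\le u^TMu$. Hence

$$|u^TEu|\le C\epsilon\,u^TMu,\qquad\operatorname{Var}(u\cdot h)\le C\epsilon^2u^TMu.$$

By Cauchy–Schwarz, the covariance of $u\cdot h$ with $u\cdot(y+b)$ is at most $C\epsilon\,u^TMu$ in absolute value. This proves Eq. 7.

Let $L=QLP$ be the matrix of the regression of $b(y)$ on $y$. Eq. 4 gives $|b(y)|^2\le Cc\beta$, so

$$L\operatorname{Cov}(y)L^T+R=\operatorname{Cov}(b(y))\preceq Cc\beta\,Q.$$

This bounds $R$. By Eq. 5, $\operatorname{Cov}(y)\succeq(r_g^2/C)P$. For finite $m$, it follows that

$$\|L\|^2\le Cc\beta/r_g^2=C(r_g/c)^{2m-2}\le C\epsilon^2.$$

For $m=\infty$, we have $L=0$.

The matrix $\mathrm{Id}+L$ fixes $W^\perp$ pointwise, so

$$M=(\mathrm{Id}+L)\big(\operatorname{Cov}(y)+cQ+R\big)(\mathrm{Id}+L)^T.$$

Thus $\Sigma^{1/2}M\Sigma^{1/2}=N\widehat\Sigma_\phi N^T$, where $N=\mathrm{Id}+\Sigma^{1/2}L\Sigma^{-1/2}=\mathrm{Id}+O(\epsilon)$. By the min–max principle, congruence by $N$ multiplies each ordered eigenvalue by a factor in $[\|N^{-1}\|^{-2},\|N\|^2]$. Together with Eq. 7, this proves Eq. 8. ∎

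### A.4 Proof of Theorem 1

Let $\Sigma^0_\phi=\Sigma^{1/2}(\operatorname{Cov}(y)+cQ)\Sigma^{1/2}$. Lemma 3 gives

$$\Sigma_\phi^0\preceq\widehat\Sigma_\phi\preceq(1+C\beta)\Sigma^0_\phi.\tag{9}$$

As in Eq. 6,

$$(\Sigma_\phi^0)^{-1}=\phi^T\Gamma^{-1}\phi+c^{-1}\big(\Sigma^{-1}-\phi^TA^{-1}\phi\big),\tag{10}$$

$$J^0(\phi):=\operatorname{tr}(\Sigma^0_\phi)^{-1}=\operatorname{tr}\Gamma^{-1}+c^{-1}\big(\operatorname{tr}\Sigma^{-1}-\operatorname{tr}A^{-1}\big).\tag{11}$$

In particular, $\Sigma^0_{slow}=\Gamma\oplus c\operatorname{diag}(\lambda_{k+1},\dots,\lambda_I)$ in the basis $e_1,\dots,e_I$.

First, we prove that $\Sigma^0_\phi\trianglelefteq\Sigma^0_{slow}$. Complete the rows of $\phi$ to an orthonormal basis with the rows of a matrix $\psi$. In this basis, the leading block of $\Sigma^0_\phi$ is $\Gamma$, because $\phi\Sigma^{1/2}y=G$ and $\phi\Sigma^{1/2}Q=0$. By Eq. 10, its Schur complement is

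$$B=\big(\psi(\Sigma_\phi^0)^{-1}\psi^T\big)^{-1}=c\,(\psi\Sigma^{-1}\psi^T)^{-1}.$$

We can therefore factor

$$\Sigma_\phi^0=FF^T,\qquad F=\begin{pmatrix}\Gamma^{1/2}&0\\ *&B^{1/2}\end{pmatrix}.$$

For any square matrix, the product of the $j$ largest moduli of its eigenvalues is at most the product of its $j$ largest singular values (Weyl, 1949). Applied to $F^{-1}$, this gives $\Sigma^0_\phi\trianglelefteq\Gamma\oplus B$.

By Cauchy interlacing (Horn & Johnson, 2012), the $i$th largest eigenvalue of $\psi\Sigma^{-1}\psi^T$ is at least $1/\lambda_{k+i}$. Hence $\lambda_i(B)\le c\lambda_{k+i}$, and so $\Gamma\oplus B\trianglelefteq\Sigma^0_{slow}$.

Next, we combine this with Eqs. 8 and 9, applied to both $\phi$ and $\phi_{slow}$:

$$\begin{aligned}
\Sigma_\phi&\trianglelefteq(1+C\epsilon)(1+C\beta)\,\Sigma^0_\phi\\
&\trianglelefteq(1+C\epsilon)(1+C\beta)\,\Sigma^0_{slow}\\
&\trianglelefteq(1+C\epsilon)^2(1+C\beta)\,\Sigma_{slow}.
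\end{aligned}$$

Since $\epsilon$ is bounded, the last factor is at most $\eta$ once the constant in $\eta$ is large enough. Lemma 1, applied to $n\Sigma_\phi$ and $\eta n\Sigma_{slow}$, proves Eq. 1.

Finally, we prove Eq. 2. The matrix $\Sigma^{-1}-\phi^TA^{-1}\phi=\Sigma^{-1/2}Q\Sigma^{-1/2}$ is positive semidefinite, so $A^{-1}\preceq\phi\Sigma^{-1}\phi^T$. The weights $w_j=|\phi e_j|^2$ lie in $[0,1]$ and sum to $k$. Thus $\sum_{j\le k}(1-w_j)=\sum_{j>k}w_j=d(\phi)^2$, and

$$\operatorname{tr}A^{-1}\le\sum_j\frac{w_j}{\lambda_j}\le\sum_{j\le k}\frac1{\lambda_j}-\Big(\frac1{\lambda_k}-\frac1{\lambda_{k+1}}\Big)d(\phi)^2.$$

By Eq. 11,

$$J^0(\phi)\ge J^0(\phi_{slow})+c^{-1}(\lambda_k^{-1}-\lambda_{k+1}^{-1})\,d(\phi)^2.$$

Eqs. 8 and 9 give $\eta J(\phi)\ge(1+C\epsilon)J^0(\phi)$ and $(1+C\epsilon)J^0(\phi_{slow})\ge J(\phi_{slow})$. These three inequalities imply Eq. 2. ∎

### A.5 Proof of Theorem 2

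Keep the whitened step $Z$ fixed. The polynomial $H$ of Eq. 4 is not constant on the unit sphere, which is connected. So there is a unit vector $v$ with

$$w:=\nabla H(v)-(v\cdot\nabla H(v))\,v\ne0.$$

Let $\phi$ have first row $v$, with its other rows orthogonal to both $v$ and $w$. This is possible because $k<I$.

Let $e_1$ maximize $H$ on the sphere, so that $\nabla H(e_1)$ is a multiple of $e_1$. Complete it to an orthonormal basis. For $0<\delta\le1$, take the step distribution to be the law of $\Sigma^{1/2}Z$, and put

$$\Sigma=\sum_j(1+j\delta)\,e_je_j^T,\qquad\xi=(u_1,\delta u_2,\dots,\delta u_k),$$

where $u$ is uniform on $[-1,1]^k$. Then $\phi_{slow}$ has rows $e_1,\dots,e_k$ for every $\delta$.

Fix $\delta$ and a representation $\varphi\in\{\phi,\phi_{slow}\}$. In the notation of Section A.3, $y=r_g\zeta$, where $\zeta=\Sigma^{1/2}\varphi^TA^{-1}\xi$. Our choice of radius gives $\sqrt c\,(r_g/c)^m=\tau^m$. By Eq. 4,

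$$b(y)/\sqrt c\to\tau^mQ\nabla H(\zeta)$$

uniformly in $u$, as $c\to\infty$. Affine regression on $y$ is the same as affine regression on $u$. Hence $R/c\to\tau^{2m}R_0$, where $R_0$ is the residual covariance of $Q\nabla H(\zeta)$ after affine regression on $u$.

We also have $\epsilon\to0$ and $c\operatorname{tr}\Gamma^{-1}\to0$. Eqs. 6 and 8 therefore give

$$\lim_{c\to\infty}cJ(\varphi)=\ell_\varphi(\delta):=\operatorname{tr}\Big[\Sigma^{-1}\big((\mathrm{Id}+\tau^{2m}R_0)^{-1}-P\big)\Big]>0.$$

The law of $u$ does not depend on $\delta$. So $R_0$ and $\ell_\varphi$ are defined and continuous on all of $0\le\delta\le1$.

At $\delta=0$, we have $\Sigma=\mathrm{Id}$, and $\zeta$ is $u_1$ times the first row of $\varphi$.

- For $\phi_{slow}$, we get $Q\nabla H(\zeta)=u_1^mQ\nabla H(e_1)=0$. Thus $\ell_{slow}(0)=I-k$.
- For $\phi$, we get $Q\nabla H(\zeta)=u_1^mw$. This is not affine in $u$, since $m\ge2$. Thus $R_0\ne0$ and $\ell_\phi(0)<I-k$.

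By continuity, $\ell_{slow}(\delta)>\ell_\phi(\delta)$ for some $\delta>0$. ∎

### A.6 Proof of Theorem 3

The covariance $\Sigma_\phi$ is diagonal. An unselected feature $i$ has variance $x=c\sigma^2r_i^2$. Its reach in one round is $cr_i=\sqrt{\kappa x}$, where $\kappa=c/\sigma^2\ge3$. If the feature is selected, its offset is clipped at this reach, and its variance becomes

$$S(x)=\mathbb E\min(G_1^2,\kappa x).$$

The ratio $S(x)/x=\mathbb E\min(G_1^2/x,\kappa)$ is strictly decreasing. At $x=r_g^2/\kappa$ it equals $\kappa/3\ge1$, and $S$ is constant from that point on. In particular, $S(x)<x$ implies $S(x')=S(x)$ for all $x'\ge x$.

Suppose that $\phi$ selects a feature of index greater than $k$. Then it omits one of index at most $k$. Exchanging them replaces a pair of variances $(x,S(x'))$ by $(S(x),x')$, where $x\le x'$.

The product of the pair does not decrease, since $S(x)/x\ge S(x')/x'$. Neither does its minimum:

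- If $S(x)\ge x$, both new variances are at least $x$.
- If $S(x)<x$, then $S(x)=S(x')$, and the exchange only replaces $x$ by $x'$.

The product of the $j$ smallest variances is the least product over all sets of $j$ coordinates. Such a set contains zero, one or two members of the pair, so this least product does not decrease. Repeating the exchange gives $\Sigma_\phi\trianglelefteq\Sigma_{slow}$.

If $r_k<r_{k+1}$, each exchange has $x<x'$ and strictly increases the determinant. Lemma 1 now proves both claims. ∎

### A.7 Proof of Proposition 1

The coordinates of $Z$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Near zero,

$$\partial_i\Lambda(\theta)=\sqrt3\coth(\sqrt3\,\theta_i)-\frac1{\theta_i}=\sum_{l\ge1}\alpha_l\theta_i^{2l-1},\qquad\alpha_l=\frac{12^lB_{2l}}{(2l)!}.$$

The Bernoulli numbers $B_{2l}$ are all nonzero. Fix a unit vector $w$ with $0<w_1<\dots<w_I$. The $I\times I$ matrix $V_{il}=\alpha_lw_i^{2l-1}$ is a Vandermonde matrix in the $w_i^2$, up to nonzero row and column factors. So $V$ is invertible.

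Take $\phi=a\,w^T\Sigma^{-1/2}$, where $a>0$ makes this row a unit vector, and put $\rho=r_g/c$. Then $W=\mathbb Rw$ and $y=(G/a)w$. By Lemma 2, $\theta=tw$ with $t=\rho\xi/a+O(\rho^2)$. Moreover,

$$\frac{y+b(y)}c=\nabla\Lambda(tw)=V\,(t,t^3,\dots,t^{2I-1})^T+O(\rho^{2I+1}).$$

With $D=\operatorname{diag}(\rho,\rho^3,\dots,\rho^{2I-1})$, it follows that

$$D^{-1}V^{-1}\,\frac{y+b(y)}c=\big((\xi/a)^{2l-1}\big)_{l=1}^I+O(\rho).$$

No nonzero odd polynomial is constant on $[-1,1]$, so the leading vector on the right has a positive definite covariance. For small $\rho$, we obtain

$$\operatorname{Cov}(y+b(y))\succeq C^{-1}c^2\,VD^2V^T\succeq C^{-1}c^2\rho^{4I-2}\,\mathrm{Id}.$$

By Eq. 7, $J(\phi)\le C/(c^2\rho^{4I-2})$.

The slow representation of any dimension $k<I$ leaves the last feature unselected, with variance $c\lambda_I$. Hence $\lambda_1(\Sigma_{slow})\le c\lambda_I$, and $J(\phi_{slow})\ge1/(c\lambda_I)$. Dividing the two bounds proves the proposition. ∎
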